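\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Axioms for AI Alignment without Convexity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Reward models in reinforcement learning from human feedback (RLHF) are trained by minimizing a loss on pairwise comparisons. Ge et al.\ showed that, for linear rewards, the usual convex losses violate Pareto optimality and pairwise majority consistency. We remove convexity from this theorem. Pareto optimality fails for every nontrivial loss that is nondecreasing, or that is merely continuous at $0$ and has a limit at $-\infty$. If the loss also has a limit at $+\infty$, then three voters and three features suffice, and neither number can be lowered. For these losses we also determine exactly when pairwise majority consistency holds. Finally, we show that neither regularity assumption can be dropped. In particular, we construct one bounded, infinitely differentiable loss whose optimal rankings satisfy both axioms on every instance.
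\end{abstract}

\section{Introduction}

In \emph{reinforcement learning from human feedback} (RLHF), people compare pairs of responses, and a reward function is fitted to their answers by minimizing a loss~\cite{christiano}. When people disagree, the loss decides whose opinion prevails, so it can be judged by the standards applied to voting rules. Ge et al.~\cite{ge} introduced \emph{linear social choice} for this purpose. They studied \emph{Pareto optimality} (PO), under which unanimous comparisons must be respected, and \emph{pairwise majority consistency} (PMC), under which the majority relation must be returned whenever a linear reward can represent it. Their main theorem says that a loss $\ell$ with $\inf\ell<\ell(0)$ fails both axioms if it is nondecreasing and convex, or strictly convex.

One possible response is to give up convexity. Nonconvex losses arise as soon as annotators are allowed an occasional random answer~\cite{christiano}. They have also been proposed for robustness to noise~\cite{nishimori} and for their axiomatic properties~\cite{an}. We therefore ask: \emph{How far does the impossibility extend beyond convex losses? And does any loss at all guarantee the two axioms?}

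\subsection{Our Approach}

The proofs for convex losses~\cite{ge,hk} locate the minimizers on a small instance, add nearly identical copies of candidates, and argue that the minimizers barely move. For a general loss there may be no minimizer and no continuity to appeal to.

We instead place comparisons at many widely separated scales. Under any nonzero parameter vector that respects PO, almost all the relevant reward differences are then very small or very large. Its total loss can thus be bounded from below using only the behavior of $\ell$ near $0$ and $\pm\infty$, and it remains to exhibit one parameter vector that does better. This argument also suggests where to find a loss that escapes it: the loss should oscillate at one of these points.

\subsection{Our Results}

Section~\ref{sec:neg} contains the main theorem. It applies to every loss that distinguishes agreement with a comparison from disagreement, and is either nondecreasing or continuous at $0$ with a limit at $-\infty$. In the second case nothing is assumed elsewhere, not even measurability. Every such loss fails PO, however ties are broken. If it also has a limit at $+\infty$, the failure occurs with at most three voters and three features, and both bounds are best possible for this class. Moreover, PMC then holds exactly when the loss satisfies a simple condition that we call \emph{saturation}. No convex loss in this class saturates, so the theorem of Ge et al.\ is a special case.

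In Section~\ref{sec:pos} we show that the impossibility does not extend to all losses. We construct two losses, each of which guarantees PO and PMC for every number of voters, candidates and features. One is smooth, and the other is constant outside a bounded interval. Hence neither the limit at $-\infty$ nor continuity at $0$ can be removed from the main theorem.

\subsection{Related Work}

The closest work is that of Ge et al.~\cite{ge}. Besides their convex theorem, they analyze one nonconvex case, the linear Kemeny rule. It satisfies PMC, and they give a PO violation with six voters and seven features. They obtain both axioms through a combinatorial rule based on Copeland scores.

Hollender and Kraiczy~\cite{hk} extend the PO violation to polynomial rewards of bounded degree and to one-hidden-layer ReLU networks with bounded width and parameters, assuming a strictly convex, differentiable loss. They also recover PO when comparison directions are uniformly distributed. Their results vary the reward class and the data; ours vary the loss. The recent survey~\cite{survey} and the study of Nasipuri et al.~\cite{nasipuri} also state the impossibility for convex losses. An et al.~\cite{an} propose the Soft Kemeny and Soft Copeland losses, whose behavior under linear rewards is determined in Section~\ref{sec:cons}.

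Several ingredients are borrowed. The profiles in Lemmas~\ref{lem:many} and~\ref{lem:three} rest on the classical fact that issue-by-issue voting can select a Pareto-dominated outcome (see~\cite{bk}); the Kemeny example in~\cite{ge} has a similar cyclic structure. Saturation relaxes the symmetry condition that $\ell(x)+\ell(-x)$ be constant, known from learning with label noise~\cite{ghosh,nishimori}, and identity~\eqref{eq:split} below is standard there. Section~\ref{sec:pos} uses Brier's scoring rule~\cite{brier}, Dirichlet's pigeonhole argument, and a transfinite construction of the kind used for Hamel bases.

\section{The Linear Social Choice Model}

We use the model of~\cite{ge}. An \emph{instance} has $n\ge1$ voters and a set $C$ of $m\ge2$ candidates with distinct feature vectors $\x_c\in\R^d$. A parameter vector $\theta\in\R^d$ assigns rewards $r_\theta(c)=\ip{\theta}{\x_c}$, and is \emph{nondegenerate} if they are distinct. For a ranking $\sigma$, let
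\[
R^\sigma=\{\theta : r_\theta(a)\ge r_\theta(b)\text{ whenever }a\succ_\sigma b\}.
\]
The ranking is \emph{feasible} if $R^\sigma$ contains a nondegenerate vector. Voter $i$ reports the ranking $\sigma_i$ induced by a nondegenerate vector $\theta_i$, and $w_{a\succ b}$ denotes the fraction of voters who put $a$ above $b$. A \emph{rule} maps every instance to a feasible ranking.

\begin{definition}[PO]
A rule satisfies PO if its output places $a$ above $b$ whenever $w_{a\succ b}=1$.
\end{definition}

\begin{definition}[PMC]
A \emph{PMC ranking} is a ranking $\sigma$ with $w_{a\succ b}>1/2$ for all $a\succ_\sigma b$. A rule satisfies PMC if it returns this ranking whenever it exists and is feasible.
\end{definition}

A \emph{loss} is any function $\ell:\R\to[0,\infty)$. Its objective is
\[
\cL(\theta)=\sum_{a\ne b}w_{a\succ b}\,\ell\big(r_\theta(b)-r_\theta(a)\big).
\]
A feasible ranking $\sigma$ is \emph{optimal} if $\inf_{R^\sigma}\cL=\inf_{\R^d}\cL$. One always exists, since the regions of the finitely many feasible rankings cover $\R^d$. A rule \emph{minimizes $\ell$} if it always returns an optimal ranking. Its choice among optimal rankings may depend arbitrarily on the instance.

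Write $s(t)=(\ell(t)+\ell(-t))/2$ and $s_*=\inf s$. A pair $\{a,b\}$ with $w_{a\succ b}=p$ and $r_\theta(a)-r_\theta(b)=t$ contributes
\begin{equation}\label{eq:split}
g_p(t)=p\,\ell(-t)+(1-p)\,\ell(t)=2(1-p)\,s(t)+(2p-1)\,\ell(-t)
\end{equation}
to $\cL(\theta)$. We call $|t|$ the \emph{gap} of the pair. Limits such as $\ell(-\infty)$ are allowed to be infinite.

\section{Loss-Based Rules without Convexity}\label{sec:neg}

\subsection{General Loss Functions}

\begin{definition}
A loss is \emph{directed} if $\inf_{x\le0}\ell(x)\ne\inf_{x\ge0}\ell(x)$. It \emph{saturates} if, for $\omega=0^+$ or for $\omega=\infty$,
\[
\lim_{t\to\omega}\ell(-t)=\inf\ell\qquad\text{and}\qquad\lim_{t\to\omega}s(t)=s_*.
\]
\end{definition}

If a loss is not directed, both rankings are optimal when a single voter compares two candidates, so the loss gives no guarantee even there. For nondecreasing or convex losses, being directed is equivalent to the condition $\inf\ell<\ell(0)$ used in~\cite{ge}.

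\begin{theorem}\label{thm:main}
Let $\ell$ be a directed loss that is either nondecreasing, or continuous at $0$ with a limit at $-\infty$. Let $f$ be any rule that minimizes $\ell$. Then:
\begin{enumerate}
\item[(i)] $f$ fails PO.
\end{enumerate}
If $\ell$ also has a limit at $+\infty$, as every nondecreasing or convex loss does, then:
\begin{enumerate}
\item[(ii)] $f$ fails PO on an instance with $n\le3$ and $d\le3$. If $\ell$ does not saturate, one can take $n\le2$.
\item[(iii)] $f$ satisfies PMC if and only if $\ell$ saturates.
\end{enumerate}
\end{theorem}

\begin{proof}
For a given instance, let
\[
\cP=\{\theta : r_\theta(a)\ge r_\theta(b)\text{ whenever }w_{a\succ b}=1\}.
\]
Call the instance a \emph{counterexample} if some $\theta^*$ has $\cL(\theta^*)<\inf_{\cP}\cL$. A ranking $\sigma$ that respects all unanimous comparisons has $R^\sigma\subseteq\cP$. Hence $f$ violates PO on every counterexample.

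A counterexample with at most two voters also implies that $f$ fails PMC. With one voter this is immediate. With two, take $k+1$ copies of the first voter and $k$ copies of the second. The set $\cP$ is unchanged, and the new objective is proportional to $2k\cL+\cL_1$, where $\cL_1\ge0$ is the objective of the first voter alone. For large $k$,
\[
2k\cL(\theta^*)+\cL_1(\theta^*)<2k\inf_{\cP}\cL\le\inf_{\cP}\,(2k\cL+\cL_1).
\]
Now $\sigma_1$ is a feasible PMC ranking. It is not optimal, because $R^{\sigma_1}\subseteq\cP$.

Suppose first that $\inf_{x\le0}\ell(x)>\inf_{x\ge0}\ell(x)$. Then $\ell$ does not saturate. Place two candidates at $1$ and $0$ on the line, with one voter who prefers the first. Here $\cL(\theta)=\ell(-\theta)$ and $\cP=[0,\infty)$, so this is a counterexample and all claims follow. In the remaining case we subtract a constant from $\ell$ and assume
\begin{equation}\label{eq:norm}
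\inf\ell=0<\gamma:=\inf_{x\ge0}\ell(x).
\end{equation}
The following four lemmas assume~\eqref{eq:norm} and are proved in Appendix~\ref{app:neg}.

\begin{lemma}\label{lem:one}
If $\ell$ is continuous at $0$ and $\ell(-\infty)>0$, there is a counterexample with $n=1$ and $d=2$.
\end{lemma}

\begin{lemma}\label{lem:many}
If $\ell(-\infty)=0$, there is a counterexample.
\end{lemma}

\begin{lemma}\label{lem:two}
Suppose that $\ell(-\infty)=0$, that $\ell$ has limits at $0^-$, $0^+$ and $+\infty$, and that $\ell$ does not saturate. Then there is a counterexample with $n=2$ and $d=3$.
\end{lemma}

\begin{lemma}\label{lem:three}
If $\ell$ saturates, there is a counterexample with $n=3$ and $d=3$.
\end{lemma}

If $\ell(-\infty)>0$, then $\ell$ is not nondecreasing, so it is continuous at $0$. It does not saturate, since both $\ell(-\infty)$ and $\ell(0^-)=\ell(0)$ are positive. Lemma~\ref{lem:one} then gives all three claims. If $\ell(-\infty)=0$, Lemma~\ref{lem:many} gives (i). One-sided limits at $0$ exist under either hypothesis of the theorem, so Lemmas~\ref{lem:two} and~\ref{lem:three} give (ii) and the ``only if'' part of (iii).

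It remains to prove PMC when $\ell$ saturates at $\omega$. By~\eqref{eq:split}, for $p\ge1/2$,
\begin{align}
g_p(t)&\ge2(1-p)s_*+(2p-1)\gamma\cdot\mathbf{1}[t\le0]&&\text{for all }t,\label{eq:lower}\\
\lim_{\lambda\to\omega}g_p(\lambda t)&=2(1-p)s_*&&\text{for }t>0.\label{eq:limit}
\end{align}
Let $\sigma$ be a feasible PMC ranking and let $\theta\in R^\sigma$ be nondegenerate. By~\eqref{eq:limit}, $\cL(\lambda\theta)$ tends to $\sum_{a\succ_\sigma b}2(1-w_{a\succ b})s_*$. Any other ranking reverses a pair of $\sigma$, so by~\eqref{eq:lower} the objective exceeds this sum by at least $\gamma/n$ throughout its region. Thus $\sigma$ is the only optimal ranking.
\end{proof}

The bounds in (ii) cannot be improved for this class of losses. The proof is in Appendix~\ref{app:tight}.

\begin{proposition}\label{prop:tight}
For the directed, nondecreasing loss $\ell(x)=\mathbf{1}[x\ge0]$, every optimal ranking respects all unanimous comparisons whenever $n\le2$ or $d\le2$.
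\end{proposition}

\subsection{Consequences for Specific Losses}\label{sec:cons}

A directed convex loss never saturates. Saturation at $0^+$ would give $\ell(0)=\inf\ell$, and saturation at $\infty$ would make $\ell$ bounded, hence constant. So Theorem~\ref{thm:main} contains Theorem~3.1 of~\cite{ge}.

For maximum likelihood estimation, convexity of the loss means that the link function is log-concave. This assumption is no longer needed.

\begin{corollary}
Let $F:\R\to(0,1)$ be nondecreasing and nonconstant, with $F(t)+F(-t)=1$. Maximum likelihood estimation in the model $\Pr[a\succ b]=F(r_\theta(a)-r_\theta(b))$ fails PMC, and fails PO with at most two voters.
\end{corollary}

\begin{proof}
The loss $\ell(x)=-\ln F(-x)$ is nondecreasing, and it is directed because $\sup F>1/2=F(0)$. Since $2s(t)=-\ln\big(F(t)(1-F(t))\big)$, saturation would require both $F(t)\to\sup F$ and $F(t)\to1/2$.
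\end{proof}

This covers heavy-tailed noise, as well as the Bradley--Terry model with occasional random answers used in~\cite{christiano}.

A nondecreasing loss with $\ell(x)+\ell(-x)$ constant saturates at $\infty$. Hence the Soft Kemeny loss $1/(1+e^{-x/\tau})$ of~\cite{an} satisfies PMC and fails PO at every temperature $\tau>0$. The Soft Copeland loss of~\cite{an} is, up to a constant, $h(x)+\lambda x^2/2$, where $\lambda>0$ and $h$ is bounded, odd and increasing with $h'(0)>0$. Lemma~\ref{lem:one} applies to it, so it fails both axioms with a single voter.

\section{Loss-Based Rules That Satisfy Both Axioms}\label{sec:pos}

Theorem~\ref{thm:main} assumes so little that one might expect it to hold for every directed loss. It does not.

\begin{theorem}\label{thm:pos}
There are directed losses $\ell_1,\ell_2:\R\to[0,3]$ such that every rule minimizing either of them satisfies PO and PMC. The loss $\ell_1$ is infinitely differentiable, and each of its derivatives is bounded. The loss $\ell_2$ is constant outside $(-1,1)$.
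\end{theorem}

The idea is to let the gap of a pair encode a forecast of the fraction of voters who prefer its higher-reward candidate. The loss charges the Brier score of this forecast and pays a tiny bonus for agreeing with voters. Forecasts near $0$ are unavailable, so reversing a unanimous pair has a cost. The difficulty is to keep the total bonus below this cost when the number of pairs is unbounded. For that purpose, each gap also encodes a bound on the number of candidates.

A \emph{code} is a set $D\subseteq(0,\infty)$ in which each $t$ has a \emph{level} $k(t)\in\{1,2,\dots\}$, a \emph{label} $q(t)\in[1/k(t),1]$ and a \emph{weight} $\chi(t)\in[0,1]$. A pair whose gap lies in $D$ is \emph{coded}, and inherits these three values. A parameter vector \emph{has level $k$} if all pairs are coded with level $k$.

\begin{definition}
A code is \emph{good} if there are positive integers $m_1,m_2,\dots$ such that the following hold.
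\begin{enumerate}
\item[(C1)] If all pairwise distances among $j\ge2$ real numbers lie in $D$, then they have a common level $k$, and $j\le m_k$.
\item[(C2)] In every instance, there are parameter vectors of arbitrarily high level with all weights equal to $1$.
\item[(C3)] In every instance, if $\theta$ has level $k$ and $\sigma$ is feasible, then $R^\sigma$ contains vectors of level $k$ under which each pair $a\succ_\sigma b$ has label $\max\{1/k,w_{a\succ b}\}$ and has weight arbitrarily close to its weight under $\theta$.
\end{enumerate}
\end{definition}

Given a good code, put $\varepsilon_k=4^{-k}/m_k^2$. For $t\in D$ with level $k$, label $q$ and weight $\chi$, define
\begin{equation}\label{eq:loss}
\ell(-t)=\chi\cdot\big(1+(1-q)^2-\varepsilon_k\big)+3(1-\chi),\qquad
\ell(t)=\chi\cdot(1+q^2)+3(1-\chi).
\end{equation}
Set $\ell(x)=3$ when $|x|\notin D$. Then $\ell$ takes values in $[0,3]$. We construct two good codes in Appendix~\ref{app:codes}.

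\begin{lemma}\label{lem:smooth}
There is a good code whose loss is infinitely differentiable, with each derivative bounded.
\end{lemma}

\begin{lemma}\label{lem:bounded}
There is a good code with $D\subseteq(0,1)$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:pos}]
We show that, for the loss of any good code, every optimal ranking meets both axioms. Applied to one voter and two candidates, this also shows that the loss is directed.

Fix an instance. Subtract the constant $1+w_{a\succ b}w_{b\succ a}$ from the contribution of each pair $\{a,b\}$, and call the result its \emph{excess}. The total excess $E(\theta)$ differs from $\cL(\theta)$ by a constant. An uncoded pair has excess $\kappa_{ab}:=2-w_{a\succ b}w_{b\succ a}\ge7/4$. For a coded pair, let $p$ be the fraction of voters who prefer its higher-reward candidate. Since $p(1-q)^2+(1-p)q^2=p(1-p)+(p-q)^2$, its excess is
\begin{equation}\label{eq:excess}
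\chi\cdot\big((p-q)^2-\varepsilon_kp\big)+(1-\chi)\kappa_{ab}\ \ge\ -\varepsilon_k.
\end{equation}

\emph{Step 1: if $E(\theta)<0$, then $\theta$ has a level.}
Suppose that $U\ge1$ pairs are uncoded. Fix $k$ and put $j=\min\{m,m_k+1\}$. Every set of $j$ candidates that contains a pair of level $k$ also contains an uncoded pair. This follows from $U\ge1$ if $j=m$, and from (C1) otherwise. So in each set of $j$ candidates, the number of pairs of level $k$ is at most $\binom j2\le m_k^2$ times the number of uncoded pairs. Every pair lies in the same number of these sets. Summing over them shows that at most $m_k^2U$ pairs have level $k$. Therefore
\[
E(\theta)\ge\tfrac74U-\sum_{k\ge1}\varepsilon_km_k^2U=\big(\tfrac74-\tfrac13\big)U>0,
\]
a contradiction. Thus all pairs are coded, and in particular $\theta$ is nondegenerate. By (C1), it has a level $k$ with $m\le m_k$.

\emph{Step 2: such a vector respects unanimity.}
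As $\binom m2\varepsilon_k\le4^{-k}$, equation~\eqref{eq:excess} gives
\begin{equation}\label{eq:budget}
0>E(\theta)\ge-4^{-k}+\sum_{\{a,b\}}\big[\chi\cdot(p-q)^2+(1-\chi)\kappa_{ab}\big].
\end{equation}
Each bracket is nonnegative, so each is less than $4^{-k}$. A pair with $p=0$ would have a bracket of at least $q^2\ge1/k^2>4^{-k}$. Hence $\theta$ reverses no unanimous pair. Also, $(1-\chi)\cdot\frac74<\frac14$, so every weight exceeds $1/2$.

\emph{Step 3: moving between rankings.}
Let $\varphi_k(p)=\max\{1/k-p,0\}^2-\varepsilon_kp$. For any $\theta$ of level $k$ with weights $\chi_{ab}$, and any feasible $\sigma$, put
\[
E_\sigma(\theta)=\sum_{a\succ_\sigma b}\big[\chi_{ab}\,\varphi_k(w_{a\succ b})+(1-\chi_{ab})\kappa_{ab}\big].
\]
Then
\begin{equation}\label{eq:move}
\inf_{R^\sigma}E\le E_\sigma(\theta),\qquad\text{and}\qquad E_\sigma(\theta)\le E(\theta)\ \text{ if }\theta\in R^\sigma.
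\end{equation}
The first inequality follows from (C3). The second holds because all labels are at least $1/k$.

By (C2), some $\theta$ has level $k\ge n$ and all weights $1$. Every comparison in the first voter's ranking has support at least $1/n\ge1/k$, so $E_{\sigma_1}(\theta)<0$. By~\eqref{eq:move}, the finite number $E_*:=\inf E$ is negative.

\emph{Step 4: the axioms.}
Let $\sigma$ be optimal, and consider any $\theta\in R^\sigma$ with $E(\theta)\le E_*/2$. Steps 1 and 2 show that $\sigma$ respects every unanimous comparison, which proves PO. By~\eqref{eq:budget}, the level of $\theta$ satisfies $4^{-k}\ge|E_*|/2$. Only finitely many levels do so. Hence $\varepsilon_k\ge\varepsilon$ for some $\varepsilon>0$ independent of $\theta$.

Suppose that $\sigma^*\ne\sigma$ is a feasible PMC ranking. On a pair where the two rankings differ, the supports $p^*$ of $\sigma^*$ and $p$ of $\sigma$ satisfy $p^*\ge p+1/n$. So $\varphi_k(p^*)\le\varphi_k(p)-\varepsilon/n$. Since all weights exceed $1/2$, \eqref{eq:move} yields
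\[
E_*\le E_{\sigma^*}(\theta)\le E_\sigma(\theta)-\frac{\varepsilon}{2n}\le E(\theta)-\frac{\varepsilon}{2n}.
\]
But $\sigma$ is optimal, so $E(\theta)$ can be taken arbitrarily close to $E_*$. This contradiction proves PMC.
\end{proof}

\section{Discussion}

Among nondecreasing losses, the two axioms behave differently. Giving up convexity can restore PMC, and saturation says exactly when. It cannot restore PO.

Theorem~\ref{thm:pos} marks the limit of the impossibility and is not a proposal for training. Both losses store information in the arithmetic of reward differences, and we know of no efficient way to minimize them. The construction of $\ell_2$ uses the axiom of choice, although that of $\ell_1$ does not.

Our counterexamples are worst-case instances for linear rewards without a regularizer on $\theta$. Their number of candidates depends on the loss, whereas six candidates in the plane suffice for the convex losses of~\cite{ge}. We leave open whether Theorem~\ref{thm:main} extends to the richer reward classes of~\cite{hk}.

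\appendix

\section{Deferred Proofs}\label{app:neg}

\subsection{Proof of Lemma~\ref{lem:one}}

\begin{proof}
Put $A=\ell(-\infty)$, $Z=\ell(0)$ and $B=\min\{A,Z\}\in(0,\infty)$. By~\eqref{eq:norm}, there is $t>0$ with $\ell(-t)<B$. Let $m\ge4$, and let $y\in\R^m$ begin with $(0,t,0)$. Candidate $j\in\{1,\dots,m\}$ has features $(K^j,y_j)$, where $K$ is chosen below. The voter has parameter vector $(1,0)$ and so ranks $m\succ\dots\succ1$. The vector $\theta^*=(0,1)$ gives the rewards $y$, so $\cL(\theta^*)$ does not depend on $K$.

We first bound $\cL$ on $\cP$. Choose $M>1$ such that $\ell(-u)\ge Z-1/m^2$ for $0<u<1/M$ and $\ell(-u)\ge B-1/m^2$ for $u>M$. Take $K>\max\{4M^2,\,2+4\|y\|_\infty/t\}$. Any $\theta=(\alpha,\beta)\in\cP$ satisfies
\[
\alpha(K^2-K)+\beta t\ge0,\qquad\alpha(K^3-K^2)-\beta t\ge0.
\]
Hence $\alpha\ge0$ and $|\beta|t\le\alpha K^3$. If $\theta\ne0$, then $\alpha>0$, and for $j\ge4$ and $i<j$,
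\[
\big|r_\theta(j)-r_\theta(i)-\alpha K^j\big|\le\alpha K^{j-1}\big(1+2\|y\|_\infty/t\big)\le\alpha K^j/2.
\]
At most one $j$ has $\alpha K^j\in[1/(2M),2M]$. So there is $k\in\{4,\dots,m\}$ such that the differences $r_\theta(j)-r_\theta(i)$, $i<j$, lie in $(0,1/M)$ when $4\le j<k$ and exceed $M$ when $j>k$. Discarding all other pairs gives
\begin{align}
\cL(\theta)&\ge Z\Big(\tbinom{k-1}2-3\Big)+B\Big(\tbinom m2-\tbinom k2\Big)-1\notag\\
&=B\tbinom m2+(Z-B)\tbinom{k-1}2-B(k-1)-3Z-1.\label{eq:onebound}
\end{align}
The value $\cL(0)=Z\binom m2$ also satisfies this bound, with $k=4$. It remains to choose $m$ and $y$.

If $A\ge Z$, then~\eqref{eq:onebound} is at least $Z\binom m2-Z(m+3)-1$. Let $m=2N$ with $N\ge3$. Set $y_j=t$ for $j=2$ and for $j>N$, and $y_j=0$ otherwise. Under $\theta^*$, at least $N(N-1)$ pairs cost $\ell(-t)$, at most $N$ pairs cost $\ell(t)$, and the others cost $Z$. Thus
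\[
\cL(\theta^*)\le Z\tbinom m2-N(N-1)\big(Z-\ell(-t)\big)+N\ell(t),
\]
which is below the lower bound for large $N$.

If $A<Z$, the quadratic in $k$ in~\eqref{eq:onebound} is bounded below. So $\inf_{\cP}\cL\ge A\binom m2-c$, where $c$ depends only on $A$ and $Z$. Let $m=2N+3$ and
\[
y=(0,\,t,\,0,\ T,\,T+t,\ 2T,\,2T+t,\ \dots,\ NT,\,NT+t).
\]
As $T\to\infty$, the value $\cL(\theta^*)$ tends to
\[
A\tbinom m2-N\big(A-\ell(-t)\big)+\ell(-t)+\ell(0)+\ell(t)-3A.
\]
Choosing $N$, then $T$, and then $K$ large gives a counterexample.
\end{proof}

\subsection{Block Instances}

The next three proofs share a construction. Given nonzero vectors $h,z_1,\dots,z_k\in\R^d$, with repetitions allowed, the \emph{block instance} has candidates $a_j,b_j$ for $1\le j\le k$, located at
\[
\x_{b_j}=jHh,\qquad\x_{a_j}=jHh+z_j.
\]
Fix finitely many parameter vectors that are not orthogonal to $h$. For large $H$ the features are distinct, and each of these vectors orders candidates from different blocks according to the sign of its inner product with $h$. Our voters will also satisfy $\ip{\theta_i}{z_j}\ne0$, so they are nondegenerate. Let $p_j$ be the fraction of voters with $\ip{\theta_i}{z_j}>0$, and put
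\[
G(\theta)=\sum_jg_{p_j}(\ip{\theta}{z_j}).
\]
Every $\theta\in\cP$ satisfies $\ip{\theta}{z_j}\ge0$ whenever $p_j=1$. We call these the \emph{block constraints}.

\begin{lemma}\label{lem:block}
Suppose that $\ell(-\infty)=0$, and that $\theta^*$ and all voters have positive inner product with $h$. If $G(\theta^*)$ is less than the infimum of $G$ under the block constraints, then the block instance is a counterexample for large $H$.
\end{lemma}

\begin{proof}
We have $\cL\ge G$ everywhere. Pairs from different blocks are unanimous, and $\theta^*$ orders them correctly with gaps tending to infinity as $H\to\infty$. Hence $\cL(\theta^*)\to G(\theta^*)$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:many}}

\begin{proof}
Choose $t_0$ with $\ell(-t_0)\le\gamma/4$, and then $n\ge4$ with $\ell(t_0)/n\le\gamma/4$. Let $g=g_{1-1/n}$ and $g_*=\inf g\le\gamma/2$. For $t\le0$ we have $g(t)\ge3\gamma/4\ge g_*+\gamma/4$. We can therefore fix $t>0$ with $g(t)\le g_*+\gamma/(8n)$.

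Work in $\R^{n+1}$ with $h=e_{n+1}$ and $\theta^*=(t,\dots,t)$. Voter $i\le n$ has $-n$ in coordinate $i$ and $1$ elsewhere. The block vectors are $N$ copies of each of $e_1,\dots,e_n$, which have support $1-1/n$, and one copy of $-(e_1+\dots+e_n)$, which has inner product $1$ with every voter. The block constraint forces one of the first $n$ coordinates of $\theta$ to be nonpositive, so it implies
\[
G(\theta)\ge nNg_*+N\gamma/4.
\]
On the other hand, $G(\theta^*)\le nNg_*+N\gamma/8+\ell(nt)$. Lemma~\ref{lem:block} applies for large $N$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:two}}

\begin{proof}
As $\ell$ does not saturate, the limits of $\ell(-u)+s(u)$ at $0^+$ and at $\infty$ both exceed $s_*$. So does $\ell(0)+s(0)$. Each summand has its own limits, so there are $\eta>0$ and $M>1$ such that
\begin{equation}\label{eq:ends}
\ell(-u)+s(v)\ge s_*+3\eta
\end{equation}
whenever $u$ and $|v|$ both lie in $(0,1/M)$, both exceed $M$, or both equal $0$. Choose $T>0$ with $\ell(-T)\le\eta$, and $t\ge0$ with $s(t)\le s_*+\eta$. Fix $K>8\max\{M^2,T,t\}$.

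The voters are $e_1,e_2\in\R^3$. Take $\theta^*=e_3$ and $h=(1,1,1)$. The block vectors are $(1,1,1)$, $(1,1,-1)$, and
\[
u_j=(K^j,K^{2j},T),\qquad v_j=(K^j,-K^{2j},t)\qquad(1\le j\le N).
\]
Each $v_j$ has support $1/2$, and the other vectors have support $1$. Hence
\begin{equation}\label{eq:twoupper}
G(\theta^*)\le N(s_*+2\eta)+\ell(-1)+\ell(1).
\end{equation}

Let $\theta=(\alpha,\beta,\zeta)\ne0$ satisfy the block constraints. The first two give $|\zeta|\le\alpha+\beta$. Thus $\rho_j:=\max\{|\alpha|K^j,|\beta|K^{2j}\}$ is positive and $|\zeta|\le2\rho_j/K$. It follows that $|\zeta|\max\{T,t\}\le\rho_j/4$.

Discard $j$ if the smaller of $|\alpha|K^j$ and $|\beta|K^{2j}$ exceeds $\rho_j/2$. This happens at most once: it requires $\alpha\beta\ne0$, and then the ratio of the two numbers changes by the factor $K>4$ at each step. Also discard $j$ if $\rho_j\in[1/(2M),4M]$. This too happens at most once, since $\rho_{j+1}\ge K\rho_j$ and $K>8M^2$.

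For every remaining $j$, both $|\ip{\theta}{u_j}|$ and $|\ip{\theta}{v_j}|$ lie in $[\rho_j/4,2\rho_j]$. This interval is contained in $(0,1/M)$ or in $(M,\infty)$. Moreover, $\ip{\theta}{u_j}\ge0$ is a block constraint. By~\eqref{eq:ends},
\[
G(\theta)\ge(N-2)(s_*+3\eta).
\]
The same bound holds at $\theta=0$. It exceeds~\eqref{eq:twoupper} for large $N$, and Lemma~\ref{lem:block} applies.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:three}}

\begin{proof}
The voters are $(-3,1,1)$, $(1,-3,1)$ and $(1,1,-3)$. Let $\psi=(1,1,1)$. Form a block instance with $h=e_1$ and large $H$, using $N$ copies of each of $e_1,e_2,e_3$ and one copy of $-\psi$. The last block is unanimous. On each of the other pairs, including pairs from different blocks, $\psi$ strictly agrees with exactly two voters. Let $Q$ be the number of these other pairs.

Suppose that $\ell$ saturates at $\omega$. Under $\lambda\psi$ the unanimous pair costs $\ell(3\lambda)=2s(3\lambda)-\ell(-3\lambda)$. So~\eqref{eq:limit} gives
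\[
\lim_{\lambda\to\omega}\cL(\lambda\psi)=\tfrac23Qs_*+2s_*.
\]
Every $\theta\in\cP$ has $\ip{\theta}{\psi}\le0$ and therefore has a nonpositive coordinate. By~\eqref{eq:lower}, $\cL(\theta)\ge\frac23Qs_*+N\gamma/3$. Any $N>6s_*/\gamma$ gives a counterexample.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:tight}}\label{app:tight}

\begin{proof}
Let $\Delta(\sigma,\tau)$ count the pairs on which two rankings disagree. A tied pair costs $1$, which is at least its cost under either strict order. So $n\inf_{R^\sigma}\cL=\sum_i\Delta(\sigma,\sigma_i)$ for every feasible $\sigma$. Call this sum the score of $\sigma$.

The case $n=1$ is immediate. For $n=2$, the score is $\Delta(\sigma_1,\sigma_2)$ plus twice the number of unanimous pairs that $\sigma$ reverses. Since $\sigma_1$ reverses none, neither does an optimal ranking.

For $d\le2$ we may assume $d=2$. Let $w_{a\succ b}=1$. Rotating $\theta$ through the open half-plane $r_\theta(a)>r_\theta(b)$ lists the feasible rankings $\tau_1,\dots,\tau_k$ that put $a$ above $b$. Each pair changes order at most once along this list. If we place $\tau_j$ at the point $\Delta(\tau_1,\tau_j)$, then $\Delta$ becomes ordinary distance on an interval $[0,\Lambda]$. Here $\Lambda<\binom m2$, since the pair $\{a,b\}$ never changes order.

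All voters lie in this interval, say at $y_1,\dots,y_n$. The score at $y$ is $S(y)=\sum_i|y-y_i|$, which is convex and satisfies $S(0)+S(\Lambda)=n\Lambda$. A feasible ranking that puts $b$ above $a$ is the reverse of a listed ranking, located at some $y$. Its score is
\[
n\tbinom m2-S(y)>n\Lambda-\max\{S(0),S(\Lambda)\}=\min\{S(0),S(\Lambda)\}.
\]
So it is strictly worse than $\tau_1$ or $\tau_k$.
\end{proof}

\section{Constructing Good Codes}\label{app:codes}

Both constructions use the following observation. Given a feasible $\sigma$, choose $\psi$ in the interior of $R^\sigma$ such that $\ip{\psi}{\cdot}$ is injective on the rational span of the feature vectors. This excludes only countably many hyperplanes. Call such a $\psi$ \emph{generic}, and write $t_{ab}=\ip{\psi}{\x_a-\x_b}>0$ for $a\succ_\sigma b$. If $t_{ab}=t_{a'b'}$, then $\x_a-\x_b=\x_{a'}-\x_{b'}$, and so $w_{a\succ b}=w_{a'\succ b'}$ because the voters are linear. Thus $t_{ab}\mapsto w_{a\succ b}$ is a well-defined function on the gaps of $\psi$.

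\subsection{Proof of Lemma~\ref{lem:smooth}}

We write integers in a number system with rapidly growing place values. Odd positions store the level, and even positions store the label.

A \emph{template} consists of an integer $B\ge2$ and a map $F:\{1,\dots,B-1\}\to\Q\cap[0,1]$. Extend $F$ to all positive integers by applying it to the leading digit in base $B$. There are countably many templates. Fix a sequence $(B_i,F_i)_{i\ge1}$ in which each occurs at infinitely many odd and infinitely many even indices. Starting from $P_1=1$, define
\[
J_i=(iP_i)^i+1,\qquad N_i=B_i^{J_i+1},\qquad P_{i+1}=1+3\sum_{j\le i}N_jP_j.
\]

\begin{lemma}\label{lem:digits}
Let $T\subset(0,\infty)$ be finite and let $\hat q:T\to\Q\cap[0,1]$. For infinitely many odd $i$ and infinitely many even $i$, there are $\lambda>0$ and integers $y_t\in[1,N_i]$ such that
\[
|\lambda t-y_tP_i|<1/i\quad\text{and}\quad F_i(y_t)=\hat q(t)\qquad\text{for all }t\in T.
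\]
\end{lemma}

\begin{proof}
Choose $c>0$ such that the numbers $ct$, $t\in T$, are nonintegers with distinct positive integer parts. Choose an integer $B$ with $(ct+1)/B<\operatorname{dist}(ct,\mathbb{Z})$ for all $t$. Then $ct<B$, so some template $(B,F)$ has $F(\lfloor ct\rfloor)=\hat q(t)$ for all $t$. Let $i\ge|T|$ be any index at which this template occurs.

Divide $[0,1)^T$ into half-open cubes of side $1/(iP_i)$. There are fewer than $J_i$ cubes. So for some $1\le j<j'\le J_i$, the fractional parts of $(B^jct)_{t\in T}$ and $(B^{j'}ct)_{t\in T}$ lie in the same cube. Each $(B^{j'}-B^j)ct$ is then at distance less than $1/(iP_i)$ from an integer $y_t$. The first claim holds with $\lambda=P_i(B^{j'}-B^j)c$. Furthermore,
\[
|y_t/B^{j'}-ct|\le(ct+1)/B<\operatorname{dist}(ct,\mathbb{Z}).
\]
Thus $B^{j'}\le y_t<B^{j'+1}\le N_i$, and the leading digit of $y_t$ is $\lfloor ct\rfloor$.
\end{proof}

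\begin{proof}[Proof of Lemma~\ref{lem:smooth}]
Consider the integers that are finite sums $z=\sum_iz_iP_i$ with integer \emph{digits} $|z_i|\le N_i$. If $\sum_ic_iP_i=0$ for integers $|c_i|\le3N_i$, then all $c_i$ vanish, since the highest nonzero term would outweigh the others. So digits are unique. Likewise, if three such integers sum to zero, then their digits sum to zero in each position.

Give $z$ level $k$ if $z_{2k-1}$ is its only nonzero digit in an odd position. Then $-z$ also has level $k$, and $0$ has no level. The label of an integer $z$ of level $k$ is $\max\{1/k,F_i(|z_i|)\}$, where $i$ is the highest even position with $z_i\ne0$. If there is no such position, the label is $1$.

Fix an even, infinitely differentiable function $\chi_0:\R\to[0,1]$ that equals $1$ on $[-1/8,1/8]$ and vanishes outside $(-1/4,1/4)$. Let $D$ consist of the numbers $z+u$, where $z$ is a positive integer with a level and $|u|<1/4$. Such a number has the level and label of $z$, and has weight $\chi_0(u)$. Put $m_k=2N_{2k-1}+1$. The loss~\eqref{eq:loss} has the form
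\[
\ell(x)=3-\sum_{z\in\mathbb{Z}}c_z\,\chi_0(x-z),\qquad c_z\in[0,3].
\]
The summands have disjoint supports, so $\ell$ is smooth and each derivative is bounded. We now check that the code is good.

\emph{(C1).} Let $r_1,\dots,r_j$ have all pairwise distances in $D$, and let $z^{ab}$ be the integer nearest to $r_a-r_b$. For distinct $a,b,c$, the integer $z^{ab}+z^{bc}+z^{ca}$ has absolute value below $3/4$, so it is zero. The digits therefore cancel in each position. In particular, a level that occurs among these three integers occurs at least twice, so all three levels agree. Any two pairs sharing an index thus have the same level, and hence all pairs have one level $k$. The digits of $z^{11}=0,z^{21},\dots,z^{j1}$ in position $2k-1$ are distinct, since their differences are the corresponding nonzero digits of the $z^{ab}$. So $j\le m_k$.

\emph{(C2).} Apply Lemma~\ref{lem:digits} to the gaps of a nondegenerate $\theta$, with $\hat q\equiv1$ and a large odd index $i=2k-1\ge9$. Every gap of $\lambda\theta$ is within $1/8$ of an integer $y_tP_{2k-1}$, which has level $k$.

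\emph{(C3).} Let $\theta$ have level $k$. For $a\succ_\sigma b$, write $r_\theta(a)-r_\theta(b)=z^{ab}+u_{ab}$, where $|u_{ab}|<1/4$ and $z^{ab}$ is an integer of level $k$ and of either sign. Take a generic $\psi\in R^\sigma$. Apply Lemma~\ref{lem:digits} to $\hat q(t_{ab})=w_{a\succ b}$, with an even index $i$ above all nonzero digit positions of all the $z^{ab}$. For $\theta'=\theta+\lambda\psi$ we obtain
\[
r_{\theta'}(a)-r_{\theta'}(b)=\big(z^{ab}+y_{t_{ab}}P_i\big)+u_{ab}+\delta_{ab},\qquad|\delta_{ab}|<1/i.
\]
The integer in parentheses is positive, since $|z^{ab}|<P_i$. Its level is $k$ and its label is $\max\{1/k,w_{a\succ b}\}$. For large $i$ we have $|u_{ab}+\delta_{ab}|<1/4$, so $\theta'$ lies in $R^\sigma$ and has the required level and labels. Its weights $\chi_0(u_{ab}+\delta_{ab})$ tend to the weights $\chi_0(u_{ab})$ of $\theta$ as $i\to\infty$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:bounded}}

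\begin{proof}
Call $(T,k,q)$ \emph{admissible} if $T\subset(0,\infty)$ is finite and nonempty, $k$ is a positive integer, $q$ maps $T$ to $[1/k,1]$, and every set of reals with all pairwise distances in $T$ has at most $k$ elements. The last condition always holds for $k\ge|T|+1$, since the distances from the smallest element are distinct. There are continuum many admissible triples. List them as $(T_\alpha,k_\alpha,q_\alpha)$ in a well-order in which each index has fewer than continuum many predecessors.

Recursively choose $\lambda_\alpha\in(0,1/\max T_\alpha)$ such that $W_\alpha=\lambda_\alpha\operatorname{span}_\Q T_\alpha$ meets $\sum_{\beta<\alpha}W_\beta$ only in $0$. This is possible because each forbidden value is a quotient of an element of $\sum_{\beta<\alpha}W_\beta$ by a nonzero element of $\operatorname{span}_\Q T_\alpha$, and there are fewer than continuum many such quotients. The sum of the spaces $W_\alpha$ is then direct.

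Let $D\subseteq(0,1)$ be the disjoint union of the sets $\lambda_\alpha T_\alpha$. Give $\lambda_\alpha t$ level $k_\alpha$, label $q_\alpha(t)$ and weight $1$. Put $m_k=k$.

\emph{(C1).} If three reals have pairwise distances in $D$, one distance is the sum of the other two. By directness, all three belong to the same $\lambda_\alpha T_\alpha$. The same then holds for all distances among $j$ such reals, and admissibility gives $j\le k_\alpha$.

\emph{(C2).} Let $T$ be the set of gaps of a nondegenerate $\theta$. For each $k\ge|T|+1$, the triple $(T,k,1)$ is admissible. If $\alpha$ is its index, then $\lambda_\alpha\theta$ has level $k$.

\emph{(C3).} Let $\theta$ have level $k$. Take a generic $\psi\in R^\sigma$, let $T$ be its set of gaps, and put $q(t_{ab})=\max\{1/k,w_{a\succ b}\}$. We claim that $(T,k,q)$ is admissible. Suppose that $r_1,\dots,r_j$, with $j\ge2$, have all pairwise distances in $T$. For $i\ne i'$, write $r_i-r_{i'}=\ip{\psi}{v_{ii'}}$, where $v_{ii'}$ is the difference of two distinct feature vectors, and put $v_{11}=0$. Genericity gives $v_{ii'}=v_{i1}-v_{i'1}$. So the pairwise distances among the $j$ numbers $\ip{\theta}{v_{i1}}$ are gaps of $\theta$, and (C1) gives $j\le k$. This proves the claim. If $\alpha$ is the index of $(T,k,q)$, then $\lambda_\alpha\psi\in R^\sigma$ has the required level, labels and weights.
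\end{proof}

\end{document}
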